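# How Many Critics Does a Soft Actor Need? A Nearly Linear Lower Bound for IL-SOAR

Claude

*Autonomous unpublished manuscript*

## Abstract

SOAR, the imitation learning algorithm of Viel, Viano and Cevher, explores by feeding a softmax actor the minimum of $L$ critics trained on disjoint batches. With a greedy actor, logarithmically many such critics are known to suffice. We ask how many the softmax actor needs.

The answer is the number of states $S$, up to logarithmic factors. If $L\le S/\mathrm{polylog}(K)$, there is a tabular MDP on which all $K$ policies produced by SOAR are bad, whether the critics are aggregated by their minimum, their mean or any quantile. In particular, with the logarithmic ensemble originally prescribed, SOAR can fail with a budget of $\exp(\Omega(S^{1/20}))$ episodes.

Conversely, $\widetilde O(S)$ critics always suffice. Logarithmically many suffice if binarization of the transitions, introduced as a step in the analysis of SOAR, is made part of the algorithm. The resulting number of episodes scales as $S^2$, where the original bound has $S^4$.

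## 1 Introduction

Ensembles of critics offer a way to explore without count-based bonuses. The batch ensemble of [2] splits the data into $L$ parts and trusts the part that predicts the lowest cost. SOAR [1] combines this estimator with a softmax actor and a learned cost. VIBE [3] combines a quantile version with a greedy actor, and attains minimax regret in tabular reinforcement learning with logarithmic $L$.

There are two guarantees that one may ask of such an ensemble.

- It is optimistic for one value function fixed in advance. A logarithmic $L$ is enough.
- It is optimistic for all value functions at once. Covering arguments require $L$ of order $S$, as noted in [3].

A greedy actor needs only the first guarantee, applied to the optimal value function. The usual analyses of softmax actors use the second. In [1], this difficulty is handled by passing, in the proof, to an equivalent MDP in which every action has two successors. It is natural to expect that the algorithm itself needs neither this transformation nor a large ensemble. We show that it needs one of them.

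The main idea is that the actor keeps learning at states that it does not visit. At such a state, optimism can favour a bad action for a long time, and a softmax actor then needs a comparable time to unlearn it. Consequently, recently discovered successors of an action look much worse than undiscovered ones. Every batch contains only discovered successors, so all the critics overestimate the cost of the action together.

**Lower bound.** We make this effect last for the entire run. SOAR, with its own cost updates and step sizes, has nearly linear regret whenever $L\le S/\mathrm{polylog}(K)$ (Theorem 3.2). The same happens if SOAR is given the true cost. To our knowledge, this is the first superlogarithmic lower bound on the size of a batch ensemble.

**Upper bounds.** We prove that the lower bound is tight up to logarithmic factors, and that explicit binarization removes it (Theorem 3.5). The table gives the number of episodes for accuracy $\epsilon$, with $A$ actions and effective horizon $H$, omitting logarithms in the upper bounds.

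| SOAR with the minimum rule | Critics | Episodes |
|---|---|---|
| Bound stated in [1] | logarithmic | $S^4AH^5/\epsilon^2$ |
| On the original MDP (Corollary 3.3) | logarithmic | can fail at $\exp(\Omega(S^{1/20}))$ |
| On the original MDP (Theorem 3.5) | $\widetilde\Theta(S)$ | $(S^3AH^4+H^5)/\epsilon^2$ |
| With binarization (Theorem 3.5) | logarithmic | $(S^2AH^4+H^5)/\epsilon^2$ |

## 2 Preliminaries and Notation

An MDP has a set $\mathcal S$ of $S$ states, a transition kernel $P$, an initial distribution $\nu_0$, a discount factor $\gamma$ and a cost $c_{\rm true}\in[0,1]^{\mathcal S}$. As in [15], the available actions may depend on the state. There are at most $A$ of them, with $S,A\ge2$. We write $H=1/(1-\gamma)$, and $\mathbf e_s$ for the indicator vector of $s$.

**Occupancy measures.** An episode consists of $G$ transitions $(s_t,a_t,s_{t+1})$, $t=1,\dots,G$, where $s_1\sim\nu_0$ and $\mathbb P[G>t]=\gamma^t$. The occupancy measure $d^\pi$ is the law of $(s_G,a_G)$ under the policy $\pi$. We use the same symbol for its state marginal. The expected discounted cost of $\pi$ under $c$ is $H\langle c,d^\pi\rangle$.

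**Imitation learning.** We study state-only demonstrations. The learner knows neither $P$ nor $c_{\rm true}$. It receives $N$ independent states drawn from the expert's occupancy measure $d^E$, with empirical distribution $\widehat d^E$. It seeks a policy with small
$$\mathrm{Gap}(\pi)=H\langle c_{\rm true},d^\pi-d^E\rangle .$$

## 3 The Algorithm

The following is Algorithm 2 of [1] for state-only data, with costs kept in $[0,1]$.

> **Algorithm 1: Tabular SOAR-IL.** Start from the uniform policy $\pi^1$, any $V^1\in[0,H]^{\mathcal S}$ and a cost $c^0\in[0,1]^{\mathcal S}$. For $k=1,\dots,K$:
>
> 1. Run one episode with $\pi^k$, and let $s^k$ be its state $s_G$. The $n$-th transition ever observed from $(s,a)$ is stored in batch $n \bmod L$ of that pair.
> 2. Set $c^k=\Pi_{[0,1]^{\mathcal S}}\big[c^{k-1}+\alpha(\mathbf e_{s^k}-\widehat d^E)\big]$.
> 3. Set $\widehat P^k_\ell(s'|s,a)=N^k_\ell(s,a,s')/(N^k_\ell(s,a)+2)$, where $N^k_\ell$ counts the transitions in batch $\ell$.
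> 4. Set $Q^{k+1}(s,a)=c^k(s)+\gamma\,\mathrm{Agg}\big(\widehat P^k_1V^k(s,a),\dots,\widehat P^k_LV^k(s,a)\big)$.
> 5. Set $\pi^{k+1}(a|s)\propto\pi^k(a|s)e^{-\eta Q^{k+1}(s,a)}$ and $V^{k+1}(s)=\langle\pi^{k+1}(\cdot|s),Q^{k+1}(s,\cdot)\rangle$.

The three updates have the following parameters.

- **The cost update.** The analysis in [1] uses $\alpha=2/\sqrt K$ and leaves $c^0$ unspecified.
- **The critic update.** The rule (Min) takes $\mathrm{Agg}=\min$, and [1] prescribes $L=36\log(SAK/\delta)$. We call a rule *internal* if it returns a number between the smallest and the largest of its inputs. That number may depend on the whole history. Under an internal rule, all values stay in $[0,H]$.
- **The policy update.** The prescribed step size is $\eta=\sqrt{\log A/(H^3K)}$.

### 3.1 Guarantees in the tabular case

**Definition 3.1 (Regret).** We set $\mathrm{Regret}(K)=\sum_{k\le K}\mathrm{Gap}(\pi^k)$. The algorithm outputs the uniform mixture of its policies, whose gap is $\mathrm{Regret}(K)/K$.

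**Theorem 3.2 (Main Result).** *Let $K$ exceed an absolute constant and let $\lambda=\lceil\log_2K\rceil$. Let $L,S$ be positive integers with*
$$3L\lambda^{19}\le S\le K^{1/20}.$$
*Put $H=(L\lambda^{19})^4$, and take any step sizes with $0<H^{3/2}\eta\le\alpha\le H^{-2}$. Then there are an MDP with $S$ states, $A=2$ and $\gamma=1-1/H$, and a deterministic expert, with the following property. For every internal rule, every $c^0\in[\frac12,1]^{\mathcal S}$ and every $N\ge S^2\lambda$, with probability $1-O(1/K)$,*
$$\mathrm{Gap}(\pi^k)\ \ge\ \frac{H}{L\lambda^{19}}\ \ge\ \max\{1,H/S\}\qquad\text{for all }k\le K .$$

Since $H^2\le K^{2/5}$, the step sizes of [1] satisfy the hypothesis.

**Corollary 3.3.** *Fix $\delta\in(0,1)$. For every large $K$ there is an MDP with $A=2$, $H\le S^4$ and $K=\exp(\Omega(S^{1/20}))$ on which the following holds. For every sufficiently large $N$, Algorithm 1 with (Min), $c^0\equiv\frac12$ and the values of $L,\eta,\alpha$ from [1] has $\mathrm{Regret}(K)\ge K$ with probability $1-O(1/K)$.*

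*Proof.* Take $S=200\lambda^{20}$. Then $L=\lceil36\log(2SK/\delta)\rceil\le60\lambda$, and Theorem 3.2 applies. ∎

**Remark 3.4.** The main theorem of [1] therefore does not hold for (Min) run on the original MDP. The cost player is not the cause. Our proof also applies when $c^k=c_{\rm true}$ for all $k$ and $\eta\le H^{-7/2}$.

**Theorem 3.5 (Sufficient ensemble sizes).** *Let $\iota=\log(eSAKH/\delta)$ and let $C$ be a large absolute constant. Use (Min) and the step sizes of [1]. With $N=\widetilde O(SH^2/\epsilon^2)$, each of the following gives $\mathrm{Regret}(K)/K\le\epsilon$ with probability $1-\delta$.*

1. *Algorithm 1 with $L=\lceil C(S+\iota)\rceil$ and $K=\widetilde O\big((S^3AH^4+H^5)/\epsilon^2\big)$.*
2. *Algorithm 1 with its actor and critics run on the binarized MDP of Appendix B.3, with $L=\lceil C\iota\rceil$ and $K=\widetilde O\big((S^2AH^4+H^5)/\epsilon^2\big)$.*

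## 4 Theoretical analysis

We describe the hard instance and the structure of both proofs. Complete proofs are in Appendix B.

### 4.1 Construction and proof sketch of Theorem 3.2

Set
$$m=L\lambda^{19},\quad H=m^4,\quad v=\frac{H}{L\lambda^6},\quad\theta=\lambda^{-2},\quad D=\lambda^{11},\quad q=\frac1{\lambda+2}.$$
With $T=1/(\eta v)$, define the increasing sequence of times
$$t_*=\frac1{\eta Hm},\quad t_0=\frac T{\lambda^3},\quad t_p=\frac T\lambda,\quad t_c=T\lambda^8,\quad t_j=2^{j-1}T\lambda^{10}\quad(1\le j\le\lambda).$$
Let $g_j=1/(\eta Ht_j)$ for $0\le j\le\lambda$. Define $\rho\in(0,1/v]$ by $1-\gamma(1-\rho)=1/v$. The transitions are as follows.

| State | Action | Next state |
|---|---|---|
| goal, pit | only one | the same state |
| queue $z$ | only one | goal w.p. $\rho$, otherwise $z$ |
| lock $x_1,\dots,x_D$ | go | from $x_i$ to $x_{i+1}$, where $x_{D+1}=f$ |
| | quit | $z$ |
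| fan $f$ | only one | goal w.p. $\theta$, otherwise uniform on $u_1,\dots,u_m$ |
| $u_i$ | exit | $z$ |
| | loop | $w_i$ |
| $w_i$ | only one | $u_i$ |
| taps $y_0,\dots,y_\lambda$ | quit | $z$ |
| $y_0$ | gamble | pit w.p. $g_0$; each $u_i$ w.p. $L\lambda^3/(qt_0)$; each of $x_1,\dots,x_D$ w.p. $L\lambda^{13}/(qt_0)$; otherwise $z$ |
| $y_j$, $j\ge1$ | gamble | pit w.p. $g_j$; $f$ w.p. $L\lambda^{15}/(qt_j)$; otherwise $z$ |

We call $(u_i,w_i)$ a *cell*. There are at most $3m$ states, and we add unreachable ones to reach $S$. The initial state is uniform on $\{x_1,y_0,\dots,y_\lambda\}$. The true cost is $0$ at the goal and $1$ elsewhere, so the queue has value $v$. The expert quits at the taps, passes the lock and exits the cells. Passing the lock lets it skip the queue with probability $\theta$.

The hypotheses give
$$t_*\ge m/\alpha\ge mH^2,\qquad t_*=o(t_0),\qquad \eta H\le m^{-10},\qquad\textstyle\sum_jg_j\le2\lambda^{-3}.\tag{1}$$
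In particular, a gamble at $y_j$ leads somewhere other than $z$ with probability at most $2g_j$.

Call a policy *closed* if $\prod_{i\le D}\pi(\mathrm{go}|x_i)\le K^{-3}$. Closed policies have a large gap, and all iterates are closed for the following reasons.

1. The actor gambles at $y_j$ until about time $t_j$. Before $t_p$, the tap $y_0$ supplies some data on the lock and on every cell. The other taps then supply samples of the fan at a rate proportional to $1/k$.
2. In a cell with little data, the "+2" in the estimator makes looping look cheap. By episode $k$, the log-odds of looping are of order $\eta vk$.
3. When the fan first leads to a cell, the actor loops there for the rest of the episode. The critics now see that looping is expensive, but the actor keeps looping for a time proportional to $k$.
4. Every batch of the fan always contains enough such cells to raise its estimate above $v$. The lock therefore never opens.

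### 4.2 Proof sketch of Theorem 3.5

As in [1, 7], we split the regret between the policy and the cost:
$$\frac{\mathrm{Regret}(K)}H=\sum_k\langle c^k,d^{\pi^k}-d^E\rangle+\sum_k\langle c_{\rm true}-c^k,d^{\pi^k}-d^E\rangle.\tag{2}$$

**Theorem 4.1 (Policy Regret).** *Consider an MDP with $Z$ state-action pairs, each with at most $B$ successors. Use (Min) with $L\ge C(B+\iota)$. For any adaptively chosen costs $c^k\in[0,1]^{\mathcal S}$, with probability $1-\delta$, the first sum in (2) is*
$$O\big(\log A/\eta+\eta H^3K+HL\sqrt{ZK}\big).$$

**Theorem 4.2 (Cost Regret).** *With probability $1-\delta$, the second sum in (2) is*
$$O\big(S/\alpha+\alpha K+\sqrt{K\iota}+K\sqrt{(S+\iota)/N}\big).$$

For Theorem 4.1, observe that a batch is optimistic for $V$ when $\widehat P_\ell-P$ lies in a halfspace of $\mathbb R^B$. By Feige's inequality, each such halfspace has constant probability. The $\epsilon$-net theorem then shows that $O(B+\iota)$ batches hit all of them.

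## 5 Conclusions and Open Questions

In the worst case, SOAR needs a number of critics that is linear in the number of states, up to logarithmic factors. Binarization leaves the value of every policy unchanged, yet it turns an exponential failure of the logarithmic ensemble into a polynomial guarantee.

**Open Questions.** The Mean-Std rule of [1] can go below the smallest critic, so Theorem 3.2 does not cover it. The theorem also leaves out initial costs near zero and step sizes outside the stated range. Our instance uses a horizon polynomial in $L$, because one episode must reveal a cell to every critic. We do not know whether $\mathrm{poly}(H,\log K)$ critics suffice when the horizon is short.

## A Related Works

**Ensemble exploration.** The closest works are [1, 2, 3]. The use of Feige's inequality for batch ensembles is due to [3]. That paper also remarks that covering leads to linearly many critics, and avoids this cost for a greedy actor. The ensemble size in Theorem 3.5(1) is thus expected, and our contribution is its necessity. The idea of binarization is from [1]. The optimism proof there treats the two successor counts as independent, although they sum to the batch size; Lemma B.8 replaces that step. For linear bandits, [4] shows that ensemble sampling needs size linear in the dimension. That argument confines the actions to the span of the initial perturbations, a different mechanism from ours.

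**Optimistic policy optimization.** The bonuses of [5] hold for all value functions at once. The authors of [6] point out that a softmax actor does not preserve $V^k\le V^\star$, and they change the regularizer and the bonus in response. Theorem 3.2 shows that, for batch ensembles, this obstacle in the analysis reflects an actual failure. Our construction uses two classical ingredients: combination locks [14] and the slow recovery of exponential weights after a change [13].

**IL theory.** Guarantees for other imitation learning algorithms appear in [7, 9, 10]. Theorem 3.5 improves the guarantee for SOAR and is not claimed to be minimax optimal. Its regret decomposition follows [1, 7, 8].

## B Theoretical Analysis

### B.1 Proof of the lower bound

Constants in $O,\Omega,\Theta$ are absolute, and $o(\cdot)$ refers to $K\to\infty$, uniformly in the other parameters.

At a state with two actions $a,a'$, the *logit* of $a$ is $\log(\pi(a|s)/\pi(a'|s))$. Episode $k$ increases it by $\eta\,(Q^{k+1}(s,a')-Q^{k+1}(s,a))$.

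Suppose that $(s,a)$ leads deterministically to $s'$ and has $n$ samples, and let $b=\lfloor n/L\rfloor$. Then
$$Q^{k+1}(s,a)=c^k(s)+\beta V^k(s'),\qquad\gamma\tfrac b{b+2}\le\beta\le\gamma\tfrac{b+1}{b+3}.\tag{3}$$
We call $\beta$ the *multiplier* of the pair. It satisfies $1-\beta=\Theta\big(\frac1H+\frac L{n+L}\big)$. The *loop pairs* of a cell are $(u_i,\mathrm{loop})$ and the only pair at $w_i$.

**Lemma B.1.** *If $\pi$ is closed, then $d^\pi(z)-d^E(z)\ge2/m$ and $d^E(\mathrm{goal})-d^\pi(\mathrm{goal})\ge2/m$. Hence $\mathrm{Gap}(\pi)\ge2H/m$.*

*Proof.* Let $\sigma$ be the number of transitions needed to reach $z$, ignoring termination. Then $d^\pi(z)=\mathbb E[\gamma^\sigma]\,v/H$. For the expert, $\mathbb E[\gamma^\sigma]\le1-q\theta$. For a closed policy, $\sigma\le D$ except with probability $K^{-3}+2q\sum_jg_j=o(q\theta)$. So the first difference is at least $q\theta v/(2H)=\Omega(1/(L\lambda^9))$.

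The expert spends at most $D+2$ steps outside $\{z,\mathrm{goal}\}$, while $d^\pi(\mathrm{goal})\le1-d^\pi(z)$. So the second difference is at least the first minus $(D+2)/H$. ∎

**The good event.** We draw the successors of each pair in advance. Let $U_n$ be the $n$-th successor of the fan, and let $R_n$ be the number of transitions that follow it in the same episode. An episode visits the fan at most once. By memorylessness, the pairs $(U_n,R_n)$ can be drawn i.i.d., with independent coordinates and $\mathbb P[R_n\ge r]=\gamma^r$.

Call an index $n\le\theta m$ *regular* if $U_n\ne\mathrm{goal}$, no other index up to $\theta m$ has the same successor, and $R_n\ge\theta H$. Call it *typical* if, in addition, $H\le R_n\le2H$.

The following statements hold together with probability $1-O(1/K)$.

- **(E1)** Take any interval $I$ of episodes and any of the $O(S^2)$ single-episode events used below. Let $X$ count its occurrences in $I$, and let $\mu$ be the sum of its conditional probabilities. Then $\mu/2-\lambda^2\le X\le2\mu+\lambda^2$ and $|X-\mu|\le\lambda\sqrt{|I|}$.
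- **(E2)** In any batch of size $b\le K^2$, a successor of probability $p$ appears $bp\pm(\lambda\sqrt{bp(1-p)}+\lambda^2)$ times.
- **(E3)** No episode is longer than $K$. No action of probability at most $K^{-3}$ is played. No episode starting at $x_1$ under a closed policy passes the lock. No episode with $\pi^k(\mathrm{loop}|u_i)\le2/3$ loops at $u_i$ more than $\lambda^2$ times.
- **(E4)** Let $I$ consist of at least $\lambda^5$ consecutive indices of one batch of the fan, all at most $\theta m$. Then at most $8\theta|I|$ of them are not regular, and at least $|I|/10$ are typical.
- **(E5)** We have $|\widehat d^E(s)-d^E(s)|\le1/m$ for $s\in\{z,\mathrm{goal}\}$.

For (E1), use the martingale Chernoff and Azuma inequalities; for (E2), use Bernstein's inequality. Each of the polynomially many bounds fails with probability $e^{-\Omega(\lambda^2)}$. Statement (E3) is a union bound, and (E5) is Hoeffding's inequality.

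For (E4), reveal first the successors with indices outside $I$, then those in $I$. Each index in $I$ hits an already revealed cell with probability at most $\theta$, and each hit spoils at most two indices of $I$. The events $U_n=\mathrm{goal}$ and $R_n<\theta H$ each have probability at most $\theta$, while $\mathbb P[H\le R_n\le2H]\ge1/5$. Chernoff's bound applies because $\theta|I|\ge\lambda^3$.

The rest of the proof is deterministic on this event. The policy $\pi^1$ is closed. **Assume that $\pi^1,\dots,\pi^{k_0}$ are closed, with $k_0<K$.** We will show that $\pi^{k_0+1}$ is closed, which proves Theorem 3.2 by induction and Lemma B.1. The lemmas below concern episodes up to $k_0$ and the iterates computed from them. Statements about later times are void.

**Lemma B.2 (Costs and terminal values).** *The costs at the pit and at every $w_i$ are always at least $1/2$. Up to time $4t_*$, all logits are $O(1/m)$. For $k\ge3t_*$,*
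$$V^k(\mathrm{goal})\le1,\qquad V^k(\mathrm{pit})\ge H/5,\qquad|V^k(z)-v|\le v/m .$$

*Proof.* The expert never visits the pit or any $w_i$, so their costs never decrease. A logit moves by at most $\eta H$ per episode, and $\eta Ht_*=1/m$.

Let $\xi_k=\mathbf 1\{s^k=\mathrm{goal}\}-\widehat d^E(\mathrm{goal})$. By Lemma B.1, (E1) and (E5), every interval $I$ satisfies
$$\sum_{k\in I}\xi_k\le-\frac{|I|}m+\lambda\sqrt{|I|}\le-\frac{|I|}{2m}+m\lambda^2 .$$
Apply this from the last time at which the cost of the goal was zero, or from time $0$ if there is no such time. On that interval, the projection never raises this cost. For $k\ge2t_*\ge2m/\alpha$, we obtain $c^k(\mathrm{goal})\le\alpha m\lambda^2\le1/(Hm^2)$. Symmetrically, $c^k(z)\ge1-1/(Hm^2)$. No other property of the costs is used below, which justifies Remark 3.4.

In each of the first $t_*$ episodes, a transition from $z$ is recorded with probability $\Omega(1)$, and one from the pit with probability $\Omega(qg_0)$. By (1) and (E1), each batch of $z$ then has at least $H^2$ samples, and each batch of the pit has at least $2H$. Hence, for $k\ge2t_*$, (3) and (E2) give
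$$V^{k+1}(\mathrm{goal})\le\tfrac1{Hm^2}+\gamma V^k(\mathrm{goal}),\qquad V^{k+1}(\mathrm{pit})\ge\tfrac12+\big(1-\tfrac2H\big)V^k(\mathrm{pit}),$$
$$V^{k+1}(z)=1+o\big(\tfrac1m\big)+\Big(1-\tfrac{1+o(1/m)}v\Big)V^k(z)+O\big(\tfrac1v\big)V^k(\mathrm{goal}).$$
Iterate the first two recursions for $t_*/2\ge mH^2/2$ episodes, and then the third for another $t_*/2$. ∎

**Lemma B.3 (Taps).** *Let $p_k=\pi^k(\mathrm{gamble}|y_j)$, where $0\le j\le\lambda$. Then $p_k=\Omega(1)$ for $k\le t_j$, and $p_k\le K^{-3}$ for $k\ge\lambda^2t_j$. Moreover, $\sum_kp_k=O(t_j)$.*

*Proof.* Let $n_k$ be the smaller of the two counts at $y_j$. By (E2), a gamble batch of size $b$ has at most $3g_jb+2\lambda^2$ successors other than $z$. Comparing every batch estimate with $V^k(z)$ gives
$$|Q^{k+1}(y_j,\mathrm{gamble})-Q^{k+1}(y_j,\mathrm{quit})|\le3g_jH+O\Big(\frac{HL\lambda^2}{n_k+1}\Big).$$
While the logit stays in $[-4,4]$, (E1) gives $n_k\ge\Omega(qk)-\lambda^2$, so $\sum_k1/(n_k+1)=O(\lambda^3)$. By induction, up to time $t_j$ the logit has absolute value at most $3+O(\eta HL\lambda^5)<4$.

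After $t_j$, each gamble batch has size $b=\Omega(qt_j/L)$, so $bg_j\ge H$. It contains at least $bg_j/2$ transitions to the pit and at most $3bg_j$ transitions to states other than $z$. By Lemma B.2 and $v=o(H)$, its estimate is at least $V^k(z)+g_jH/12$. Every estimate for quit is at most $V^k(z)$. So the logit of gamble falls by at least $1/(13t_j)$ per episode, which gives the remaining claims. ∎

**Lemma B.4 (Counts).**

1. *Up to time $t_p$, all action probabilities at $x_1,\dots,x_D$ and $u_1,\dots,u_m$ lie in $[1/3,2/3]$.*
2. *By time $t_0$, each pair $(u_i,\mathrm{exit})$ has $\Omega(L\lambda^3)$ samples and each pair $(x_i,\mathrm{go})$ has $\Omega(L\lambda^{13})$.*
3. *After $t_p$, cells are entered only from the fan. Until a cell is entered from the fan, its loop pairs have $O(L\lambda^5)$ samples.*
4. *The fan has $O(L\lambda^{13})$ samples at time $t_c$, $\Omega(L\lambda^{15})$ at time $t_1$, and $O(L\lambda^{16})\le\theta m$ at all times. After $t_p$, any $H$ consecutive episodes add $O(\lambda^2)$ samples.*

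*Proof.* (1) While the claim holds, $p=\pi^{k+1}(\mathrm{exit}|u_i)\ge1/3$ and
$$V^{k+1}(u_i)\le2+pV^k(z)+(1-p)V^{k-1}(u_i).$$
After $3t_*$, this contracts $V^k(u_i)$ below $2v$ in $O(\lambda)$ episodes. The bound propagates to the fan and the lock in $D+2$ more episodes, growing by at most $1$ per step. So, from $4t_*$ on, all $Q$-values at these states are at most $3v$. The logits are therefore at most $O(1/m)+3\eta vt_p=o(1)$ in absolute value, and the claim follows by induction.

(2) Apply (E1), Lemma B.3 and part 1 to the episodes sent by $y_0$ to the state in question.

(3) Since $t_p=\lambda^2t_0$, no gamble at $y_0$ is played after $t_p$. Before that time, $y_0$ sends $O(L\lambda^3)$ episodes to each cell. By (E3), each loops at most $\lambda^2$ times.

(4) No episode starting at $x_1$ reaches the fan. An episode sent by $y_0$ to $x_i$ reaches it with probability at most $(2/3)^{D-i+1}$. So $y_0$ contributes $O(L\lambda^{13})$ samples, all before $t_p$.

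For $j\ge1$, the tap $y_j$ contributes a sample in episode $k$ with conditional probability
$$\gamma\,\pi^k(\mathrm{gamble}|y_j)\,L\lambda^{15}/t_j.\tag{4}$$
The claims follow from (E1) and Lemma B.3, using $\sum_{j\ge1}1/t_j\le2/t_1$, $t_c/t_1=\lambda^{-2}$ and $HL\lambda^{15}\le t_1$. ∎

**Lemma B.5 (An undiscovered cell commits to looping).** *Suppose that the cell $(u,w)$ is not entered from the fan before episode $\tau$. If $\tau\ge t_c$, then $\pi^\tau(\mathrm{exit}|u)\le K^{-3}$. If $\tau\ge4t_c$, then the logit of loop is at least $\eta v\tau/4$, and $V^\tau(u),V^\tau(w)=O(\lambda^5)$.*

*Proof.* Between $t_p$ and $\tau$, the counts of the cell do not change. By (3) and Lemma B.4, both loop multipliers are at most some $\bar\beta=1-\Theta(\lambda^{-5})$. The exit multiplier is $1-O(\lambda^{-3})$ and ranges over an interval of length $O(\lambda^{-6})$. Hence there is a number $e=(1-o(1))v$ such that, throughout this period,
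$$e\le Q^{k+1}(u,\mathrm{exit})-c^k(u)\le e+O(v\lambda^{-6}).$$

Let $W^k=\max\{V^k(u),V^k(w)\}$. Then
$$W^{k+1}\le1+\max\{e+O(v\lambda^{-6}),\ \bar\beta W^k\}.$$
After $H$ episodes, during which the logit moves by $o(1)$, we have $W^k\le e+O(v\lambda^{-6})$. From then on, the logit of loop increases in each episode by at least
$$\eta(e-\bar\beta W^k)=\Omega(\eta v\lambda^{-5}).$$
It is thus $\Omega(\lambda^3)$ from time $t_c$ on, which proves the first claim.

After $t_c$, we therefore have $W^{k+1}\le2+\bar\beta W^k$. After $H$ more episodes, $W^k=O(\lambda^5)$ and the logit increases by at least $\eta v/2$ per episode. This proves the second claim. ∎

**Lemma B.6 (A newly discovered cell is expensive).** *Let the sample with regular index $n$ be recorded in episode $\tau\ge t_c$, and let $u=U_n$.*

1. *For all $k\ge\tau+H$, we have $V^k(u)\ge(1-\theta)v$.*
2. *If $n$ is typical and $\tau\ge4t_c$, then $V^k(u)=\Omega(\lambda^6v)$ for $\tau+H\le k\le(1+\kappa\lambda^{-6})\tau$, where $\kappa>0$ is an absolute constant.*

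*Proof.* The fan has at most $\theta m$ samples and $n$ is regular. So episode $\tau$ is the only one that enters this cell from the fan. By Lemma B.5 and (E3), it never exits, and each loop pair gains $R_n/2\pm1$ samples. The counts of the cell never change again.

Let $\beta$ be a lower bound on the loop multipliers from then on. The cost of the second state of the cell is at least $1/2$. Thus, for $k>\tau$,
$$Q^{k+1}(u,\mathrm{loop})\ge\beta/2+\beta^2V^{k-1}(u).\tag{5}$$

(1) Since $R_n\ge\theta H$, we may take $1-\beta=O(L/(\theta H))=o(1/v)$. The right side of (5) is then at least $\min\{V^{k-1}(u),v\}+1/4$. Lemmas B.2 and B.4 give $Q^{k+1}(u,\mathrm{exit})\ge(1-\theta)v$. Hence
$$V^{k+1}(u)\ge\min\{(1-\theta)v,\ V^{k-1}(u)+1/4\}.$$
The claim follows because $v=o(H)$.

(2) Now both loop counts are $\Theta(H)$, so both multipliers are $1-\Theta(L/H)$. The values of the cell start at $O(\lambda^5)$, and the exit action has value at most $2v$. By (3), all $Q$-values of the cell remain $O(H/L)=O(\lambda^6v)$.

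The logit of loop starts at $\eta v\tau/4$ or more, and falls by $O(\eta v\lambda^6)$ per episode. For small $\kappa$, it stays above $\eta v\tau/8\ge\lambda^8/2$ for $\kappa\lambda^{-6}\tau$ episodes. During this period, exit has probability at most $K^{-3}$, and (5) gives
$$V^{k+1}(u)\ge1/3+(1-O(L/H))\,V^{k-1}(u).$$
After $H$ episodes, this yields $V^k(u)=\Omega(H/L)$. ∎

**Lemma B.7 (All critics overestimate the fan).** *For $k\ge t_1$, we have $V^{k+1}(f)\ge(1+\Omega(1/\lambda))v$.*

*Proof.* Fix a batch of the fan. By Lemma B.4, its size $b$ is both $\Omega(\lambda^{15})$ and $O(\lambda^{16})$. By the same lemma and (E4), all but $O(\theta b)$ of its samples are regular and were recorded in $[t_c,k-H]$. By Lemma B.6, each of these has value at least $(1-\theta)v$.

Since $t_1\le k\le t_\lambda$, there is $j\ge1$ with $k\le t_j\le2k$. Consider the window
$$[(1-\kappa\lambda^{-6}/2)k,\ k-H],$$
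whose length is $\Omega(k\lambda^{-6})$. By (4), Lemma B.3 and (E1), the fan receives $\Omega(L\lambda^9)$ samples in this window. These have consecutive indices, so our batch receives $\Omega(\lambda^9)$ of them. By (E4), at least a tenth of those are typical, and Lemma B.6 gives each of them value $\Omega(\lambda^6v)$. Therefore
$$\widehat P^k_\ell V^k(f)\ge\frac{(1-O(\theta))\,bv+\Omega(\lambda^{15}v)}{b+2}\ge\big(1+\Omega(1/\lambda)\big)v .$$
This holds for every batch, and hence for any internal rule. The factor $\gamma=1-1/H$ is absorbed. ∎

**The lock stays closed.** If $k_0+1\le t_p$, then $\pi^{k_0+1}$ is closed by Lemma B.4(1). Otherwise, let $k_1=\lfloor t_p\rfloor$. From time $k_1$ on, all go multipliers are at least some $\beta=1-\Theta(\lambda^{-13})$, and $\beta^D\ge1-O(\theta)$. Define
$$\Psi_k=\sum_{i=1}^D\beta^{i-1}\log\pi^k(\mathrm{go}|x_i)\ \ge\ \log\prod_{i=1}^D\pi^k(\mathrm{go}|x_i).$$
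Lemma B.4(1) gives $\Psi_{k_1}\le-D/3$. In the following sums, $k$ runs from $k_1$ to $k_0$. By the upper bound in Lemma C.1 and $\eta H^2\le1$,
$$\begin{aligned}\Psi_{k_0+1}-\Psi_{k_1}&\le\eta\sum_k\sum_{i=1}^D\beta^{i-1}\big(V^{k+1}(x_i)-\beta V^k(x_{i+1})+1\big)\\&\le\eta DH+\eta\sum_k\big(V^{k+1}(x_1)-\beta^DV^k(f)+D\big).\end{aligned}$$
Here the terms involving $x_2,\dots,x_D$ telescope in $k$. The lower bound in Lemma C.1, applied to quit at $x_1$, gives
$$\eta\sum_kV^{k+1}(x_1)\le\log3+\eta\sum_k\big(1+V^k(z)\big).$$
Since $1+D+V^k(z)\le(1+\theta)v$, we obtain
$$\Psi_{k_0+1}\le-\frac D3+3+\eta\sum_k\big((1+\theta)v-\beta^DV^k(f)\big).$$

By Lemma B.7 and $\theta=o(1/\lambda)$, the terms with $k\ge t_1+1$ are negative. The earlier terms contribute at most $2\eta v(t_1+1)=O(\lambda^{10})=o(D)$. Thus $\Psi_{k_0+1}\le-D/4\le-3\log K$, and $\pi^{k_0+1}$ is closed. This completes the proof of Theorem 3.2. ∎

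### B.2 Upper bounding the policy and cost regrets

**Lemma B.8.** *Under the assumptions of Theorem 4.1, with probability $1-2\delta/3$, for all $k,s,a$ and all $V\in[0,H]^{\mathcal S}$,*
$$0\le PV(s,a)-\min_\ell\widehat P^k_\ell V(s,a)\le O\Big(\frac{HL}{\sqrt{N^k(s,a)+1}}\Big),$$
*where $N^k(s,a)$ is the total count of the pair.*

*Proof.* Except with probability $\delta/3$, there are at most $K\lceil H\iota\rceil$ transitions. Fix a pair and a count $n$ in this range, and draw its successors in advance. At least $L/2$ batches have a common size $b$. For these batches, the vectors $\widehat P_\ell-P\in\mathbb R^B$ are i.i.d.

Fix $V\ge0$. Apply Lemma C.2 to the $b$ variables $V(s')/PV$; the cases $PV=0$ and $b=0$ are trivial. It shows that the halfspace $\{y:\langle y,V\rangle\le0\}$ has probability at least $1/13$. These halfspaces have VC dimension at most $B$. By Lemma C.3, each contains some $\widehat P_\ell-P$, which is the left inequality.

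By Hoeffding's inequality and a union bound over subsets, the empirical distribution of a batch of size $b\ge1$ is within $O(\sqrt{(B+\iota)/b})$ of $P$ in $\ell_1$. Consequently, for every batch, including empty ones,
$$PV-\widehat P_\ell V\le O\big(H\sqrt{(B+\iota)/(b+2)}\big).$$
The right inequality follows from $b+2\ge(n+1)/L$ and $B+\iota\le L$. A union bound over pairs, counts and nonempty batches changes only the constants. ∎

**Proof of Theorem 4.1.** Write $d^k=d^{\pi^k}$ and $\Delta^k=c^k+\gamma PV^k-Q^{k+1}$. Every occupancy measure satisfies $\langle d^\pi,V-\gamma PV\rangle=(1-\gamma)\langle\nu_0,V\rangle$. Hence
$$\langle c^k,d^k-d^E\rangle=\langle d^E,V^k-Q^{k+1}\rangle+\langle d^k,Q^{k+1}-V^k\rangle+\langle d^k-d^E,\Delta^k\rangle .$$

By the lower bound in Lemma C.1, the first terms sum to at most $H+\log A/\eta$.

For the second terms, use $\|d^\pi-d^{\pi'}\|_1\le H\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$, which follows by coupling two episodes. Lemma C.1 and summation by parts bound their sum by
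$$\eta H^2K+H+H\sum_k\|d^{k+1}-d^k\|_1=O(H+\eta H^3K).$$

For the third terms, Lemma B.8 gives
$$0\le\Delta^k\le F^k:=\min\big\{H,\ C'HL/\sqrt{N^{k-1}+1}\big\}$$
with an absolute constant $C'$. The function $F^k$ is known before episode $k$, whose last pair $(s^k,a^k)$ has law $d^k$. By the Azuma and Cauchy–Schwarz inequalities, with probability $1-\delta/3$,
$$\sum_k\langle d^k,F^k\rangle\le\sum_kF^k(s^k,a^k)+O(H\sqrt{K\iota})=O(HL\sqrt{ZK}).\qquad∎$$

**Proof of Theorem 4.2.** Replacing $c^k$ by $c^{k-1}$ changes the sum by at most $2\alpha K$. Projected gradient ascent gives
$$\sum_k\langle c_{\rm true}-c^{k-1},\mathbf e_{s^k}-\widehat d^E\rangle\le\frac S{2\alpha}+\alpha K .$$
Replacing $\mathbf e_{s^k}$ by $d^{\pi^k}$ costs $O(\sqrt{K\iota})$, by Azuma's inequality. Replacing $\widehat d^E$ by $d^E$ costs $K\|\widehat d^E-d^E\|_1=O(K\sqrt{(S+\iota)/N})$. ∎

### B.3 Proof of Theorem 3.5

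Insert Theorems 4.1 and 4.2, each with confidence $\delta/2$, into (2). With the prescribed step sizes,
$$\frac{\mathrm{Regret}(K)}K=\widetilde O\Big(\frac{H^{5/2}+H^2L\sqrt Z+HS}{\sqrt K}+H\sqrt{\frac SN}\Big).\tag{6}$$
Part 1 follows from $B\le S$ and $Z\le SA$.

For part 2, let $h=\lceil\log_2S\rceil$ and give each state an $h$-bit name. The *binarized MDP* replaces each transition by $h$ steps that reveal the successor one bit at a time. Its auxiliary states record the original pair and the bits revealed so far. They have one action and zero cost.

Its discount factor is $\gamma'=\gamma^{1/h}$, so every policy has the same discounted cost in both MDPs. It has $B=2$, $Z=O(S^2A)$ and effective horizon $H'\le hH$. We set $\eta$ using $H'$.

The learner can simulate this MDP because an observed successor determines all $h$ steps. A binarized episode of length $G'$ requires $\lceil G'/h\rceil$ real transitions, and $\mathbb P[\lceil G'/h\rceil>t]=\gamma^t$. It therefore uses exactly one ordinary episode.

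Run the cost update on the original states, using that ordinary episode. Theorem 4.2 applies unchanged, and Theorem 4.1 applies in the binarized MDP. This gives (6) with $L=\widetilde O(1)$ and $Z=O(S^2A)$. ∎

## C Technical Lemmas

**Lemma C.1.** *The policy update satisfies*
$$0\le\log\frac{\pi^{k+1}(a|s)}{\pi^k(a|s)}-\eta\big(V^{k+1}(s)-Q^{k+1}(s,a)\big)\le\eta^2H^2 .$$
*Moreover, $\langle\pi^k(\cdot|s),Q^{k+1}(s,\cdot)\rangle\le V^{k+1}(s)+\eta H^2$ and $\|\pi^{k+1}(\cdot|s)-\pi^k(\cdot|s)\|_1\le2\eta H$.*

*Proof.* Omit $s$, and let $Y\le1$ be the normalizing constant of the update. Then $\pi^{k+1}\ge(1-\eta H)\pi^k$, which gives the last two claims.

The middle expression in the display equals $-\log Y-\eta V^{k+1}=\mathrm{KL}(\pi^{k+1}\|\pi^k)\ge0$. Jensen's inequality gives $-\log Y\le\eta\langle\pi^k,Q^{k+1}\rangle$, and the upper bound follows. ∎

**Lemma C.2 (Feige [11, Theorem 1]).** *If $X_1,\dots,X_b$ are independent nonnegative random variables of mean $1$, then $\mathbb P[\sum_iX_i<b+1]\ge1/13$.*

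**Lemma C.3 ($\epsilon$-net theorem [12]).** *Consider a family of halfspaces of VC dimension at most $B$, each of probability at least $1/13$ under a given distribution. There is an absolute constant $C''$ such that, if $M\ge C''(B+\log(1/\delta))$, then $M$ independent samples hit every member of the family with probability at least $1-\delta$.*
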